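# Particle Impoverishment without Weights: The Learning Horizon of Additive Ensemble Filters in System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Additive particle updates are used in system identification in the expectation that a filter without weights will not suffer particle impoverishment. We prove that it does, and determine how much can be learnt before this happens. The first result covers nonlinear models, every ensemble size $N$ and a family of continuous-time filters that includes the ensemble Kushner-Stratonovich particle equation and the ensemble Kalman-Bucy filters. Unless the filter diverges, its parameter spread collapses exponentially and its estimate freezes. The frozen value is almost surely wrong for every true parameter outside a set of Hausdorff dimension zero, and the typical error is at least of order $(N\log N)^{-1/2}$ however long the record. For linear structures with unknown coefficients we then find the exact limit law of the perturbed-observation filter started near the truth. A record of length $t$ is worth only $(N/\chi)(1-e^{-\chi t/N})$, where $\chi/2$ is the rate at which the measurements deliver information about the state. Covariance inflation leaves an explicit error floor of order $N^{-1/2}$. Inflation combined with time averaging removes this floor and restores the $\sqrt t$ rate with $N=t^{1/2+\delta}$ particles.

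**Keywords:** *Kushner-Stratonovich equation; additive updates; ensemble Kalman filter; particle impoverishment; error estimates; nonlinear system identification*

## 1. Introduction

A common way to identify a dynamical system is to append its unknown parameters to the state and filter the augmented vector. Weighted particle filters do this poorly. Their weights degenerate in high dimensions [1], and resampling depletes the values of a parameter that has no dynamics of its own [2]. The ensemble Kalman filter (EnKF) instead moves each particle by a gain multiplied by an innovation, and it is widely used for joint state and parameter estimation [3, 4]. Sarkar and Roy [5] obtained such an update from the Kushner-Stratonovich (KS) equation and applied the resulting filter, the EnKS, to the stiffness and damping of multi-storey frames. Their premise is that additive updates remove particle collapse. This raises a basic question: does an additive filter with $N$ particles keep learning the parameters as the record grows?

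The available long-time theory mostly concerns the state. It provides time-uniform upper bounds on the sampling error in linear Gaussian models [6–9], and accuracy bounds for fully observed nonlinear models with small measurement noise [10]. Such bounds do not decide whether a parameter estimate converges to the truth. For parameters, the closest analysis is Ljung's study of the extended Kalman filter [11], which has no sampling error. Crisan et al. [12] bound the error of ensemble likelihood estimates in terms of $t/N$, and use these estimates in a separate parameter recursion. The loss of ensemble spread is itself familiar in practice. Evensen [3] demonstrates numerically that spurious correlations reduce the variance of unrelated variables, Sacher and Bartello [13] calculate the sampling bias of an analysis step, and parameter spreads are routinely inflated [14]. We know of no earlier proof of inconsistency for nonlinear models, and of no limit law for the resulting error.

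We supply both. Theorem 1 shows that the process noise keeps recreating spurious correlations, which the nonlinear dynamics cannot cancel. The parameter estimate therefore settles exponentially fast, sooner than the data can reveal the parameter. This last step is a version of Le Cam's principle that superefficiency is confined to small sets [15]. Theorem 2 gives the exact error law for the class of structural models considered in [5]. Theorem 3 gives a remedy, using the averaging idea of Polyak and Juditsky [16].

Section 2 states the problem and Section 3 describes the filters. Section 4 treats nonlinear models, and Section 5 gives the exact law and the remedy. Illustrations and conclusions follow in Sections 6 and 7. **Theorems 1, 2 and 3** are proved in **Appendix I**.

## 2. Statement of the problem

The state $X_t\in\mathbb R^n$ and the measurement $Y_t\in\mathbb R^q$ satisfy

$$dX_t=b(X_t,\theta,t)\,dt+f\,dB_t,\qquad dY_t=h(X_t,\theta,t)\,dt+dW_t. \tag{2.1}$$

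Here $B$ and $W$ are independent standard Brownian motions, $f$ is a constant matrix, and the measurement noise has been scaled to unit intensity. The parameter $\theta\in\Theta\subset\mathbb R^p$ is unknown. The initial state is independent of the noises, with a law that does not depend on $\theta$. We write $\mathbb P_\theta$ for probabilities when $\theta$ is the true value. The letters $c,C$ denote positive constants that do not depend on $N$ or on time.

Section 4 uses the following assumptions.

**(H1)** The functions $b$ and $h$ are continuous, and Lipschitz in $(x,\theta)\in\mathbb R^{n+p}$ uniformly in $t$.

**(H2)** The process noise acts on at least one measured channel: there are a unit vector $\xi$ and $\kappa>0$ such that, for all $x,\theta,t$ and $s\ge0$,
$$h_1(x+sf\xi,\theta,t)-h_1(x,\theta,t)\ge\kappa s.$$

**(H3)** For $\theta,\theta'\in\Theta$ and $T\ge1$, the relative entropy between the laws of $Y_{[0,T]}$ under $\theta$ and $\theta'$ is at most $CT|\theta-\theta'|^2$.

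Assumption (H2) holds when the velocity of a randomly forced mass is measured. By Girsanov's theorem, (H3) follows from (H1) whenever $b(x,\theta,t)-b(x,\theta',t)$ lies in the range of $f$. This is the usual situation for parameters that enter a force balance.

## 3. Additive particle forms of the KS equation

Let $Z^j=(X^j,\theta^j)$, $j=1,\dots,N$, be the particles, with $N\ge2$. We denote the ensemble average by $\langle\cdot\rangle$ or an overbar, and put $h^j=h(Z^j,t)$. The sample covariances $C_{zz},C_{zh},C_{hh}$ are normalized by $1/N$, and $\Sigma_t$ is the sample covariance of the parameters. The filters considered are

$$dZ^j=\begin{pmatrix}b(Z^j,t)\,dt+f\,dB^j\\0\end{pmatrix}+G_t\Big\{dY-[\lambda h^j+(1-\lambda)\bar h]\,dt-\gamma\,dW^j\Big\},\qquad G_t=C_{zh}R(C_{hh}). \tag{3.1}$$

The Brownian motions $B^j,W^j$ and the initial ensemble are independent of one another and of (2.1). Their laws do not depend on $\theta$. Two families are allowed.

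- $\gamma=0$, $0<\lambda\le1$, and $R$ is a bounded, locally Lipschitz map into the symmetric positive definite matrices. The choice $\lambda=1$, $R=\mathrm{Id}$ is the EnKS particle equation, Eqn. (3.3) of [5]. The blended weighting $R(C_{hh})=(\alpha C_{hh}+(1-\alpha)\mathrm{Id})^{-1}$ is also covered. The choice $\lambda=1/2$, $R=\mathrm{Id}$ gives the update of [17].
- $\gamma=\lambda=1$ and $R=\mathrm{Id}$. This is the continuous-time EnKF with perturbed observations [7, 18].

In both families the update adds a non-positive drift to $\operatorname{tr}C_{zz}$. Under (H1), $e^{-Ct}(1+\operatorname{tr}C_{zz})$ is thus a local supermartingale. While the spread is bounded, the coefficients for the mean grow at most linearly. Hence (3.1) has a unique global solution.

Fix one parameter coordinate, and let $v_t\in\mathbb R^N$ collect its deviations from the ensemble mean. Let $\mathbf H$ and $\mathbf W$ have rows $h^j-\bar h$ and $W^j-\bar W$. Then

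$$dv=-N^{-1}(\lambda\mathbf H\,dt+\gamma\,d\mathbf W)R\,\mathbf H^Tv. \tag{3.2}$$

This equation is linear, so $v$ vanishes either always or never. In the latter case set $\zeta=\mathbf H^Tv/|v|$. By Itô's formula, $|v|^2$ has drift
$$-N^{-1}\big[2\lambda\zeta^TR\zeta-\gamma^2(1-1/N)|R\zeta|^2\big]|v|^2 .$$
Consequently, for a positive local martingale $\mathcal M$ with $\mathcal M_0=1$,

$$|v_t|^2\le|v_0|^2\,\mathcal M_t\exp\Big(-\frac\lambda N\int_0^t\zeta^TR\zeta\,ds\Big). \tag{3.3}$$

A variance that decays like $1/t$, as a posterior variance should, would require $\zeta$ to become small on average. The process noise prevents this.

## 4. Impoverishment in nonlinear models

To separate collapse from outright divergence of the filter, define

$$\mathcal D(t)=\operatorname{tr}C_{zz}(t)+|h(X_t,\theta,t)-\bar h_t|^2,\qquad \mathcal D_k=\sup_{k\le t\le k+1}\mathcal D(t).$$

A run is *non-divergent* if $\mathcal D^*:=\limsup_K K^{-1}\sum_{k<K}\mathcal D_k$ is finite. For finite times, let $\mathcal G_L(t)$ be the event that $\sum_{k<K}\mathcal D_k\le LK$ for all integers $K\in[N,t+1]$.

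***Theorem 1:***

Assume (H1)–(H3), and let $L\ge1$. There are $c,C>0$, independent of $N$ and of the initial ensemble, such that the following hold for the filter (3.1).

a) Almost surely on $\{\mathcal D^*<L\}$,
$$\limsup_{t\to\infty}\frac1t\log\operatorname{tr}\Sigma_t\le-\frac cN,$$
and $\bar\theta_t$ converges exponentially fast to a random limit $\bar\theta_\infty$.

b) For all $\theta\in\Theta$ outside a set of Hausdorff dimension zero,
$$\mathbb P_\theta(\mathcal D^*<\infty,\ \bar\theta_\infty=\theta)=0.$$

c) For every cube $\mathcal K\subset\Theta$ of side at least $N^{-1/2}$ and every $r\ge N^{-1/4}$,
$$\sup_{t\ge0}\ \frac1{|\mathcal K|}\int_{\mathcal K}\mathbb P_\theta\Big(\mathcal G_L(t),\ |\bar\theta_t-\theta|\le\frac r{\sqrt{N\log N}}\Big)d\theta\le C\sqrt r. \tag{4.1}$$

Thus, apart from exceptional parameters, each run either diverges or becomes certain of a wrong answer. Section 6.3 gives a nonlinear class in which divergence is excluded.

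Parts (a) and (b) extend to drifts that are only locally Lipschitz, uniformly in time, such as $A(\theta)x$. One adds $|\bar Z|^2$ to $\mathcal D$, counts explosion as divergence, and allows $c$ to depend on $N$. The proof is unchanged, because the particles it compares then stay in a bounded set.

## 5. The exact horizon and an averaged version of the filter

We now take $b=A(\theta)x+g(\theta,t)$ and $h=Hx$, with true parameter $\theta_*$. The augmented filtering problem remains nonlinear. We study the filter with $\gamma=\lambda=1$. It differs from the EnKS particle equation only by the observation perturbations needed to reproduce the Kalman covariance [18]. To include inflation, we add

$$\frac{\rho(t/N)}{2N}(\theta^j-\bar\theta)\,dt \tag{5.1}$$

to $d\theta^j$, where $\rho\ge0$ is any continuous schedule.

**(L1)** $A(\cdot)$ and $g$ are $C^2$ in $\theta$, and $g$ and its $\theta$-derivatives are continuous and periodic in $t$. The matrix $A=A(\theta_*)$ is Hurwitz, $(A,f)$ is controllable, and $X_0\sim\mathcal N(m_0,P_0)$ with $P_0>0$.

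Let $\hat X_t$ and $P_t^\circ$ be the Kalman-Bucy mean and covariance for known $\theta_*$, and let $dI=dY-H\hat X\,dt$ be the innovation. Put $\Omega=H^TH$ and $\mathcal A_t=A-P_t^\circ\Omega$. By standard Riccati theory, $P_t^\circ$ converges exponentially to some $P_\infty>0$, and $\mathcal A_t$ is exponentially stable.

Let $A_v$ and $\Pi_v$ be the derivatives of $A(\theta)$ and $P_t^\circ$ in the parameter direction $v$, and set $D_tv=A_v\hat X_t+\partial_\theta g(\theta_*,t)v$. Define two $n\times p$ sensitivities, both starting at zero, by

$$dS=(\mathcal AS+D)\,dt,\qquad d\psi\,v=(\mathcal A\psi+D)v\,dt+\Pi_vH^TdI. \tag{5.2}$$

Here $\psi$ is the derivative of $\hat X$ with respect to the parameter, whereas $S$ ignores the dependence of the gain on the parameter. This distinction is due to Ljung [11]. Let $J$ and $\Gamma$ be the long-time averages of $\mathbb E[S^T\Omega S]$ and $\mathbb E[S^T\Omega\psi]$, and put

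$$M=J^{-1}\Gamma,\qquad \chi=\operatorname{tr}(HP_\infty H^T).$$

**(L2)** $J>0$, and every eigenvalue of $M$ has real part greater than $1/2$.

**(L3)** The initial variables $X_0^j\sim\mathcal N(m_0,P_0)$ and $\theta_0^j\sim\mathcal N(\theta_0,N^{-a}\Sigma^\circ)$ are all independent. Here $\Sigma^\circ>0$, $0<a\le1/2$ and $|\theta_0-\theta_*|\le CN^{-a/2}$.

Assumption (L2) is the usual condition for a $\sqrt t$ rate in recursive estimation [19]. When only the load $g$ is unknown, $M=\mathrm{Id}$ and $J$ is the Fisher information rate. The exponent $a$ in (L3) may be arbitrarily small. Estimates may be defined arbitrarily if the particle system explodes, since the proof shows that this event has negligible probability.

Let $V_0$ and $V_1$ be the positive definite solutions of

$$MV_0+V_0M^T=J^{-1},\qquad MV_1+V_1M^T-V_1=J^{-1}.$$

Let $w$ solve $w'=1+(\chi-\rho)w$ with $w(0)=0$, and put $\ell(s,\tau)=\int_s^\tau dr/w(r)$.

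***Theorem 2:***

Assume (L1)–(L3), and fix $\tau>0$. As $N\to\infty$, $N\Sigma_{N\tau}\to J^{-1}/w(\tau)$ in probability, and $\sqrt N(\bar\theta_{N\tau}-\theta_*)$ converges in law to $\mathcal N(0,V(\tau))$, where

$$V(\tau)=\chi V_0+\int_0^\tau e^{-M\ell(s,\tau)}J^{-1}e^{-M^T\ell(s,\tau)}\frac{ds}{w(s)^2}. \tag{5.3}$$

In particular, $V(\tau)\ge\chi V_0$ for every schedule and every $\tau$. Without inflation,

$$V(\tau)=\frac{\chi}{1-e^{-\chi\tau}}\,V_1. \tag{5.4}$$

For small $t/N$, (5.4) gives the familiar error covariance $V_1/t$. At later times it replaces $t$ by

$$t_{\rm eff}=\frac N\chi\big(1-e^{-\chi t/N}\big)<\frac N\chi. \tag{5.5}$$

By Duncan's formula [20], $\chi/2$ is the mutual information rate between the state and the measurements. The learning horizon $N/\chi$ is therefore the time in which the measurements deliver $N/2$ nats about the *state*.

When $M=\mathrm{Id}$, the uninflated filter understates its error variance by the factor $e^{\chi t/N}$. In that case $V_0=V_1/2$, so inflation can at best halve the limiting variance. The remedy is to combine it with averaging.

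*Pseudo-code 1: the averaged filter*

1. Choose a constant $\rho>\chi$.
2. Evolve (3.1) with $\gamma=\lambda=1$ and the inflation term (5.1).
3. Report $\tilde\theta_t=t^{-1}\int_0^t\bar\theta_s\,ds$. Do not feed this average back into the ensemble.

***Theorem 3:***

Assume (L1)–(L3), let $\rho>\chi$ be constant, and let $\delta>0$. If $N\to\infty$ with $N^{1+\delta}\le t\le N^{2-\delta}$, then

$$\sqrt t\,(\tilde\theta_t-\theta_*)\ \Longrightarrow\ \mathcal N\Big(0,\ \frac\rho{\rho-\chi}\,\Gamma^{-1}J\,\Gamma^{-T}\Big). \tag{5.6}$$

For unknown loads, this is the Cramér-Rao covariance multiplied by $\rho/(\rho-\chi)$, a factor that can be made arbitrarily close to one.

## 6. Illustrations

### 6.1 Example 1: Stiffness and damping of an oscillator

Consider $\ddot U+c\dot U+kU=f\dot B$ and $dY=\sigma^{-1}\dot U\,dt+dW$, with $\theta=(k,c)$. In this example $c$ denotes the damping. Put $\tilde c=(c^2+f^2/\sigma^2)^{1/2}$. The Riccati equation gives $\chi=\tilde c-c$ and $P_\infty=\sigma^2\chi\operatorname{diag}(1/k,1)$.

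Write $d=s^2+cs+k$ and $\tilde d=s^2+\tilde cs+k$. The transfer functions from the innovation to $HS$ and to $H(\psi-S)$ are, respectively,
$$(1/\tilde d-1/d)\,(1,\ s)\qquad\text{and}\qquad\big(0,\ -\chi s/(\tilde c\tilde d)\big).$$
The $H^2$ inner products of the pairs $(s/d,s/\tilde d)$, $(1/d,1/\tilde d)$ and $(1/d,s/\tilde d)$ are $1/(c+\tilde c)$, $1/(k(c+\tilde c))$ and $0$. Hence

$$J=\frac{\chi^2}{2c\tilde c(c+\tilde c)}\operatorname{diag}(1/k,1),\qquad M=\operatorname{diag}(1,\ 1+c/\tilde c).$$

So (L2) always holds. Without inflation, the stiffness entry of (5.4) has the limit

$$\lim_{\tau\to\infty}V_{11}(\tau)=\frac{2kc\,\tilde c(\tilde c+c)}{\tilde c-c}.$$

This is smallest at $\tilde c=(1+\sqrt2)c$ and grows like $2kc|f|/\sigma$ as $\sigma\to0$. Beyond a certain accuracy, a better sensor gives a worse final estimate, because it exhausts the ensemble sooner.

### 6.2 Example 2: A shear frame

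Take $q$ floors with unit masses and proportional damping, and let $c_1,\dots,c_q$ be the eigenvalues of the damping matrix. Each floor has independent process noise of intensity $f$, and its velocity is measured with noise intensity $\sigma$. The modes decouple, so

$$\chi=\sum_{i=1}^q\Big(\sqrt{c_i^2+f^2/\sigma^2}-c_i\Big).$$

For accurate sensors the horizon is approximately $N\sigma/(q|f|)$. A known periodic load of amplitude $\alpha$ adds the same matrix $\alpha^2J_1$ to both $J$ and $\Gamma$, because $S$ and $\psi$ have equal means. If the load excites all parameters, meaning $J_1>0$, then (L2) holds for all large $\alpha$.

### 6.3 Example 3: A nonlinear model without divergence

Let $b=-x+g(x,\theta,t)$ with $g$ bounded and Lipschitz. Take $h=x$, $f=R=\mathrm{Id}$, $\gamma=0$ and uniformly bounded initial data. Then (H1)–(H3) hold and $\operatorname{tr}\Sigma$ is non-increasing.

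Let $u$ be the trace of the sample state covariance, and let $y=|X-\bar X|^2$. Their drifts are at most $C-u$ and $C+u^2-y$, and their quadratic variation rates are at most $Cu$ and $Cy(1+u^2)$. All their moments are therefore bounded uniformly in $t$ and $N$. With $\mathcal V=1+u^2+y$, it follows that
$$\mathbb E[\mathcal V_{k+1}|\mathcal F_k]\le e^{-1/2}\mathcal V_k+C,\qquad\mathbb E[\mathcal D_k|\mathcal F_k]\le C\mathcal V_k .$$
Thus $\sum_{k<K}\mathcal D_k$ is at most $CK$ plus a martingale whose increments have bounded variance. The martingale strong law and the Hájek-Rényi inequality give, for large $L$, $\mathcal D^*<L$ almost surely and $\mathbb P_\theta(\mathcal G_L(t))\ge1-C/N$.

Theorem 1 is therefore unconditional here. For large $N$, the mean square error averaged over $\mathcal K$ exceeds $c/(N\log N)$ at all times.

## 7. Conclusions

Removing the weights does not remove impoverishment in system identification. Sampling error consumes the parameter spread in a time of order $N$, and the estimate then stops improving. For linear structures, (5.5) measures this loss exactly. Inflation with averaging extends the usable record from order $N$ to nearly $N^2$.

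The results concern continuous-time filters with independently sampled process noise and no localization. They do not analyse the time stepping or inner iterations of [5]. Theorems 2 and 3 assume a start near the true parameter and fixed dimensions. We have not determined whether the logarithm in (4.1), or the upper limit $N^2$ in Theorem 3, is necessary.

## Appendix I

We first show that $\zeta$ in (3.3) cannot stay small. Here $\mathcal F_t$ contains the history of both the true system and the filter, and matrix norms are Frobenius norms.

***Lemma 1:***

Under (H1) and (H2), there is $\delta\in(0,1)$, independent of $N,k$ and $\theta$, such that

$$E_k=\Big\{\sup_{[k,k+\delta]}\mathcal D\le10L,\quad\int_k^{k+\delta}|\zeta|\,dt\le\frac{\kappa\delta^2}{16}\Big\}\quad\text{satisfies}\quad\mathbb P_\theta(E_k|\mathcal F_k)\le\frac35.$$

*Proof:*

Condition on $\mathcal F_k$, assume $\mathcal D(k)\le10L$, and measure time $r$ from $k$. Rescale $v$ so that its initial value $u$ is a unit vector. Run a second ensemble, marked by primes, from the same initial value and with the same $Y$ and $W^j$, but with $B_r^j$ replaced by $B_r^j+ru_j\xi$. This shift has relative entropy $\delta/2$. By Pinsker's inequality, the probabilities of $E_k$ and $E_k'$ differ by at most $\sqrt\delta/2$.

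Let $\Delta$ be the array of differences $Z'^j-Z^j$, and write $\Delta^j=ru_j(f\xi,0)+\tilde\Delta^j$. Stop at $\delta$, or earlier if $\mathcal D>10L$, $|\Delta|\ge1$, $|v-u|\ge1/4$ or $|v'-v|\ge1/4$. Until then (H1) gives

$$|\mathbf H|+|\mathbf H'|\le C\sqrt N,\qquad|\mathbf H'-\mathbf H|\le C|\Delta|,\qquad|G'-G|+|R'-R|\le C|\Delta|/\sqrt N,$$

and both gains are bounded.

Subtracting the equations (3.1), we find that the drift and diffusion coefficients of $\tilde\Delta$ have norm at most $C|\Delta|$. By (3.2), those of $v$ are bounded, and those of $v'-v$ are at most $C(|v'-v|+|\Delta|/\sqrt N)$. The inequalities of Doob and Gronwall give, up to the stopping time,

$$\mathbb E\sup|\Delta|^2\le C\delta^2,\qquad\mathbb E\sup|v-u|^2\le C\delta,\qquad\mathbb E\sup\big(|\tilde\Delta|^2+N|v'-v|^2\big)\le C\delta^3.$$

In particular, early stopping has probability at most $C\delta$.

By (H2), $\sum_ju_j[h_1(Z^j+ru_j(f\xi,0))-h_1(Z^j)]\ge\kappa r$. Since $\sum_ju_j=0$, it follows that

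$$(\mathbf H'^Tv'-\mathbf H^Tv)_1\ge\kappa r-\mathcal E,\qquad\mathcal E=C\sup\big(|\tilde\Delta|+|v-u||\Delta|+\sqrt N|v'-v|\big), \tag{A1}$$

where $\mathbb E\mathcal E\le C\delta^{3/2}$.

Suppose that $E_k$ and $E'_k$ both occur without early stopping. As $|v|,|v'|\le2$, integration of (A1) gives $\kappa\delta^2/2\le\kappa\delta^2/4+\delta\mathcal E$. By Markov's inequality this has probability at most $C\sqrt\delta$. Thus $E_k\cap E'_k$ has probability at most $C\sqrt\delta$, and $2\mathbb P_\theta(E_k|\mathcal F_k)\le1+C\sqrt\delta$. Take $\delta$ small. □

***Lemma 2:***

Assume (H3). Let $\theta_1,\dots,\theta_l\in\Theta$ have pairwise distances in $(2\varrho,d]$. Let $\hat\theta$ be computed from $Y_{[0,T]}$ and independent randomness. Then

$$\sum_{i=1}^l\mathbb P_{\theta_i}(|\hat\theta-\theta_i|\le\varrho)\le1+Cld\sqrt T.$$

*Proof:*

The events are disjoint. By Pinsker's inequality, replacing $\mathbb P_{\theta_i}$ by $\mathbb P_{\theta_1}$ changes each term by at most $Cd\sqrt T$. □

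***Proof of Theorem 1:***

By Lemma 1 and the Azuma-Hoeffding inequality, at most $0.7K$ of the events $E_0,\dots,E_{K-1}$ occur, except with probability $e^{-K/50}$. If $\sum_{k<K}\mathcal D_k\le LK$, then at most $0.1K$ indices have $\mathcal D_k>10L$. For each of the remaining indices, at least $0.2K$ in number, we have $R\ge c\,\mathrm{Id}$ and $\int_k^{k+\delta}|\zeta|^2dt\ge\kappa^2\delta^3/256$.

Apply this to every parameter coordinate, and let $\mathcal M^*$ be the largest supremum of the corresponding processes $\mathcal M$. Outside the exceptional events, (3.3) gives

$$\operatorname{tr}\Sigma_s\le\mathcal M^*\operatorname{tr}\Sigma_0\,e^{-cK/N}\qquad(s\ge K). \tag{A2}$$

Moreover, $\mathbb P_\theta(\mathcal M^*>x)\le p/x$. The mean satisfies

$$d\bar\theta=C_{\theta h}R\,\{[h(X_s,\theta,s)-\bar h]\,ds+dW-\gamma\,d\bar W\},\qquad|C_{\theta h}R|^2\le C\,\mathcal D\operatorname{tr}\Sigma. \tag{A3}$$

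*(a)* By Borel-Cantelli, (A2) holds for all large $K$ on $\{\mathcal D^*<L\}$. Also $\mathcal D_k\le L(k+1)$ for large $k$, so the coefficients in (A3) decay exponentially. A continuous local martingale exceeds $x$ in modulus while its quadratic variation is at most $y$ with probability at most $y/x^2$. This bound and Borel-Cantelli show that the oscillations of $\bar\theta$ over unit intervals decay exponentially, which proves (a).

*(b)* If the probability in (b) is positive, then by (a) the point $\theta$ lies in one of the countably many sets

$$\mathcal S_{i,T_0}=\{\theta:\ |\theta|\le i,\ \ \mathbb P_\theta(|\bar\theta_T-\theta|\le e^{-\sqrt T})\ge1/i\ \text{ for all integers }T\ge T_0\}.$$

For large $T$, Lemma 2 shows that a cube of side $1/T$ contains at most $2i$ points of this set whose pairwise distances exceed $2e^{-\sqrt T}$. The set is therefore covered by $C_iT^p$ balls of radius $2e^{-\sqrt T}$. Hence it has Hausdorff dimension zero.

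*(c)* Put $T=\lceil C_1N\log N\rceil$, and suppose first that $t>T$. On $\mathcal G_L(t)$ we have $\operatorname{tr}\Sigma_0\le LN$. Outside an event of probability $C/N$, we also have $\mathcal M^*\le N$, and (A2) holds for all $K\in[T,t]$. The coefficients of (A3) on $[k,k+1]$, for $T\le k\le t$, are then at most $CN(k+1)e^{-ck/(2N)}$. For large $C_1$, the total drift and quadratic variation on $[T,t]$ are at most $N^{-3}$. Thus, for every $t$,

$$\mathbb P_\theta\big(\mathcal G_L(t),\ |\bar\theta_t-\bar\theta_{t\wedge T}|>2/N\big)\le C/N.$$

Let $\varrho=r(N\log N)^{-1/2}+2/N$ and $l=\lceil r^{-1/2}\rceil$, so that $\varrho\sqrt T\le Cr$. We may assume $r$ is small, since otherwise (4.1) is trivial. Then $\mathcal K$ can be cut into equal slabs of width $ls$ with $3\varrho\le s\le6\varrho$.

Within each slab, apply Lemma 2 to $\hat\theta=\bar\theta_{t\wedge T}$ and to $l$ points spaced $s$ apart across the slab. Integrating over the first point shows that the average over $\mathcal K$ of $\mathbb P_\theta(|\hat\theta-\theta|\le\varrho)$ is at most $1/l+Clr\le C\sqrt r$. Since $1/N\le\sqrt r$, (4.1) follows. □

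**Conventions for Theorems 2 and 3.** We treat two cases together: $t\le N\tau$ with any schedule, and $t\le N^2$ with constant $\rho>\chi$. Put

$$t_0=N^a,\qquad\varepsilon=\varepsilon(t)=\min(t+t_0,N)^{-1/2}.$$

Then $N^{-1/2}\le\varepsilon\le N^{-a/2}$ and $N^{-1/2}\le\varepsilon(0)^2$. Divide time into *windows* by $s_0=0$ and $s_{i+1}=s_i+\varepsilon(s_i)^{-2}$. We write $\operatorname{osc}F$ for the oscillation of a process $F$ over a window.

Following [21], $U\prec\varepsilon^k$ means that, for all $\delta,d>0$ and large $N$, the bound $|U|\le N^\delta\varepsilon^k$ holds at all times and for all particles, outside an event of probability $N^{-d}$. For a small $\eta>0$, write
$$U=O(\varepsilon^k)\ \text{ if }U\prec N^{C\eta}\varepsilon^k,\qquad U=O'(\varepsilon^k)\ \text{ if }U\prec N^{C\sqrt\eta}\varepsilon^k,$$
with $C$ independent of $\eta$. We take $\eta$ so small that a spare factor $\varepsilon^{1/2}$ absorbs either loss.

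In a stochastic differential, $O(\varepsilon^k)dt+O(\varepsilon^l)d\omega$ gives the sizes of the drift and of the full diffusion coefficient. When $k=l$ we write just $O(\varepsilon^k)$. By the exponential martingale inequality, $O(\varepsilon^{k+2})dt+O(\varepsilon^{k+1})d\omega$ has oscillation $O(\varepsilon^k)$.

***Lemma 3:***

The following hold up to any stopping time, and also with $O$ replaced by $O'$ or $\prec$.

(i) Let $dU=\mathcal B_tU\,dt+O(\varepsilon^k)$ and $U_0=O(\varepsilon^k)$, where $\mathcal B$ is deterministic, bounded and exponentially stable, uniformly in $N$. Then $U=O(\varepsilon^k)$.

(ii) Let $dU=\mathcal B_tU\,dt+dF$, where $|\mathcal B_t|\le C\varepsilon^2$ and $\mathcal B$ has propagator $\Phi$. Then
$$|U_t|\le|\Phi(t,0)||U_0|+C\sum_{s_i\le t}|\Phi(t,s_i)|\operatorname{osc}_iF.$$
Furthermore, $\sum_{s_i\le t}|\Phi(t,s_i)|\varepsilon(s_i)\le C\varepsilon(t)$ whenever, for some $\varkappa>1/2$,
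$$|\Phi(t,s)|\le C(\varepsilon(t)/\varepsilon(s))^{2\varkappa}e^{-c(t-s)/N}. \tag{A4}$$

(iii) Let $\varphi$ be adapted, with
$$\int_s^t\varphi\,dr=O\big((1+t-s)^{1/2}\big)\qquad(0\le t-s\le N), \tag{A5}$$
and let $U=O(\varepsilon^k)$. If $dU=O(\varepsilon^{k+2})dt+O(\varepsilon^{k+1})d\omega$, then $\int\varphi\otimes U\,dt$ has oscillation $O(\varepsilon^{k-1})$. If only $dU=O(\varepsilon^{k+1})$, its oscillation is $O(\varepsilon^{k-3/2})$.

*Proof:*

For (i), use variation of constants and the exponential martingale inequality on unit intervals.

For (ii), integrate $\int\Phi(t,s)dF_s$ by parts on each window, where $|\Phi(t,s)|\le C|\Phi(t,s_i)|$. The final sum is geometric, both while the windows double and once their length is $N$.

For (iii), integrate by parts against the primitive of $\varphi$, which is $O(\varepsilon^{-1})$ on a window. In the second case, do this on $O(\varepsilon^{-1})$ subwindows of length $\varepsilon^{-1}$. Each contributes $O(\varepsilon^{k-1/2})$. □

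**Deterministic coefficients.** Let $\Lambda$ solve $\dot\Lambda=J+(\chi-\rho)\Lambda/N$ with $\Lambda_0=t_0(\Sigma^\circ)^{-1}$. Put $E(t)=\exp\int_0^t(\chi-\rho)ds/N$ and $\tilde w=Nw(t/N)+t_0E$. Then
$$\Lambda=\tilde wJ+t_0E\,\big((\Sigma^\circ)^{-1}-J\big).$$
Both $\tilde w$ and the eigenvalues of $\Lambda$ are comparable to $\varepsilon^{-2}$. The difference $\Lambda^{-1}-J^{-1}/\tilde w$ has norm at most $Ct_0E/\tilde w^2$, whose time integral is bounded. Also $1/\tilde w=(\log\tilde w)'+(\rho-\chi)/N$. By (L2) and Gronwall's inequality, the propagators

$$\Phi\ \text{ of }-\Lambda^{-1}\Gamma,\qquad\Phi_1\ \text{ of }-\Lambda^{-1}J-N^{-1}(\chi-\rho/2)\,\mathrm{Id} \tag{A6}$$

both satisfy (A4) for some $\varkappa\in(1/2,1)$.

**Localization in the sample space.** Write

$$x^j=X^j-\bar X,\quad\vartheta^j=\theta^j-\bar\theta,\quad P=\langle xx^T\rangle,\quad Q=\langle x\vartheta^T\rangle,$$
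$$e=\bar\theta-\theta_*,\qquad\mu=\bar X-\hat X,\qquad\Delta=P-P^\circ.$$

Set $\omega^j=(B^j,W^j)$, $\mathfrak B=[f,-P^\circ H^T]$ and $\mathfrak B_P=[f,-PH^T]$. Define

$$dz^j=\mathcal Az^jdt+\mathfrak B\,d\omega^j,\qquad z_0^j=X_0^j-m_0,\qquad y^j=x^j-z^j.$$

The $z^j$ are independent centred Gaussian processes with covariance $P_t^\circ$ at time $t$. We now work in the filtration generated by $Y$, the $\omega^j$ and the initial ensemble. In it, $I$ is a Brownian motion independent of the $\omega^j$.

Let $\mathsf t$ be the first time at which one of the following fails:

$$\begin{gathered}|e|,\ |\mu|,\ |\Delta|,\ \langle|\vartheta|^4\rangle^{1/4},\ \langle|y|^4\rangle^{1/4}<N^\eta\varepsilon,\qquad|Q|<N^\eta\varepsilon^2,\\ \max_j(|\vartheta^j|+|y^j|)<N^{\sqrt\eta}\varepsilon,\qquad|\Lambda^{1/2}\Sigma\Lambda^{1/2}-\mathrm{Id}|<\tfrac12.\end{gathered} \tag{A7}$$

At time zero, Gaussian concentration gives
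$$e,\vartheta^j\prec\varepsilon,\qquad\mu,\Delta,y^j\prec\varepsilon^2,\qquad Q\prec\varepsilon^3,\qquad\Sigma^{-1}-\Lambda\prec1 .$$

**Reference processes.** Put $\tilde x^j=x^j-Q\Sigma^{-1}\vartheta^j$ and $\tilde P=\langle\tilde x\tilde x^T\rangle$. Up to $\mathsf t$ we have $\tilde P=P^\circ+O(\varepsilon)$. Define

$$d\beta_0=\sqrt N\langle d\omega\rangle,\qquad d\beta_1=\sqrt N\langle d\omega\,\vartheta^T\rangle\Sigma^{-1/2},\qquad d\beta_2=\sqrt N\langle d\omega\,\tilde x^T\rangle\tilde P^{-1/2}.$$

These are projections of the particle noises on orthonormal vectors in $\mathbb R^N$. Freeze those vectors after $\mathsf t$, choosing any orthonormal family if $\mathsf t=0$. By Lévy's theorem, $I,\beta_0,\beta_1,\beta_2$ are exactly independent standard Brownian motions. Starting from zero, let

$$\begin{aligned}d\Xi&=\mathcal A\Xi\,dt+\mathfrak B\,d\beta_1,\\ d\Upsilon&=(\mathcal A\Upsilon+\Upsilon\mathcal A^T)dt+\big[\mathfrak B\,d\beta_2(P^\circ)^{1/2}\big]_{\rm s},\\ d\nu&=\mathcal A\nu\,dt+\mathfrak B\,d\beta_0+\Upsilon H^TdI,\\ dS^jv&=(\mathcal AS^jv+Dv+A_vz^j)\,dt,\end{aligned}$$

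where $[U]_{\rm s}=U+U^T$. Differentiation of the Riccati equation gives $\dot\Pi_v=[\mathcal A\Pi_v+A_vP^\circ]_{\rm s}$.

***Lemma 4:***

The processes $\hat X,S,\psi,\Xi,\Upsilon,\nu,z^j,S^j$ are $\prec1$. Each of the following satisfies (A5) with $\prec$ in place of $O$:

$$S^T\Omega S-J,\quad S^T\Omega\psi-\Gamma,\quad\Xi^T\Omega\Xi-\chi\,\mathrm{Id},\quad\Xi^T\Omega\,(S,\psi,\nu),\quad S^T\Omega\,(\nu,z^j,S^j-S).$$

*Proof:*

Each expression is a sum of multiple Gaussian integrals of order at most three, with kernels that decay exponentially into the past. The underlying independent Gaussian family is either $(I,\beta_0,\beta_1,\beta_2)$ or $(I,\omega^j,z_0^j)$. Its covariances therefore decay exponentially in the time lag.

Up to exponentially decaying terms, the first two means are periodic with average zero. The columns of $\Xi$ are independent, centred and independent of $(S,\psi,\nu)$. Their covariance tends exponentially to $P_\infty$, because $\dot P^\circ=[\mathcal AP^\circ]_{\rm s}+\mathfrak B\mathfrak B^T$. Finally, $\nu$, $z^j$ and $S^j-S$ are centred given $I$.

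Each time integral thus has $L^2$ norm at most $C(1+t-s)^{1/2}$. On Wiener chaos of bounded order, all finite $L^r$ norms are equivalent [22]. The suprema of the listed processes over unit intervals also have bounded moments of every order, by their linear equations. Markov's inequality and a union bound over particles and integer times finish the proof. □

***Lemma 5:***

For every $d$ and large $N$, (A7) holds throughout the time range with probability at least $1-N^{-d}$. Moreover, $\Sigma=\Lambda^{-1}+O(\varepsilon^3)$, $e\prec\varepsilon$, and

$$de=-\Lambda^{-1}\Gamma e\,dt+(HQ^\circ)^TdI+dF,\qquad\operatorname{osc}F=O(\varepsilon^2), \tag{A8}$$

where $Q^\circ=S\Lambda^{-1}+N^{-1/2}\Xi\Lambda^{-1/2}$.

*Proof:*

All estimates are made up to $\mathsf t$. We shall improve every bound in (A7).

*Step 1: exact equations.* Let $\tilde b^j=b(Z^j,t)-\langle b\rangle$. From (3.1) and (5.1),

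$$\begin{aligned}dx^j&=(\tilde b^j-P\Omega x^j)dt+\mathfrak B_P\,d(\omega^j-\bar\omega),\\ d\vartheta^j&=\big(-Q^T\Omega x^j+\tfrac\rho{2N}\vartheta^j\big)dt-(HQ)^Td(W^j-\bar W),\\ de&=(HQ)^T(dI-H\mu\,dt-d\bar W),\\ d\mu&=\big(\langle b\rangle-b(\hat X,\theta_*,t)-P\Omega\mu\big)dt+\Delta H^TdI+\mathfrak B_P\,d\bar\omega.\end{aligned}$$

Itô's formula then gives

$$\begin{aligned}d\Sigma&=\big(-(1+\tfrac1N)Q^T\Omega Q+\tfrac\rho N\Sigma\big)dt-\big[(HQ)^T\langle dW\vartheta^T\rangle\big]_{\rm s},\\ dQ&=\big(\langle\tilde b\vartheta^T\rangle-(1+\tfrac1N)P\Omega Q+\tfrac\rho{2N}Q\big)dt+\mathfrak B_P\langle d\omega\,\vartheta^T\rangle-\langle x\,dW^T\rangle HQ,\\ dP&=\big([\langle\tilde bx^T\rangle]_{\rm s}-(1+\tfrac1N)P\Omega P+(1-\tfrac1N)ff^T\big)dt+\big[\mathfrak B_P\langle d\omega\,x^T\rangle\big]_{\rm s}.\end{aligned}$$

Since $x^j\prec1$ and $\Sigma$ is comparable to $\varepsilon^2\mathrm{Id}$, we have the crude bounds

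$$d\vartheta^j=O(\varepsilon^2),\quad de=O(\varepsilon^3)dt+O(\varepsilon^2)d\omega,\quad d\Sigma=O(\varepsilon^4),\quad d\Sigma^{1/2}=O(\varepsilon^3). \tag{A9}$$

*Step 2: moment closure.* Taylor expansion, together with $|\langle A_\vartheta x\rangle|\le C|Q|$, yields

$$\langle b\rangle=b(\hat X,\theta_*,t)+A\mu+De+O(\varepsilon^2),\qquad\tilde b^j=Ax^j+D\vartheta^j+A_{e+\vartheta^j}x^j+r^j,$$

where $r^j\prec|\vartheta^j|^2+N^{C\eta}\varepsilon^2$. We claim that

$$\langle\vartheta\otimes\vartheta\otimes z\rangle=O(\varepsilon^3),\qquad\langle\vartheta\otimes(zz^T-P^\circ)\rangle=O(\varepsilon^2). \tag{A10}$$

Indeed, $z^j$ and $z^jz^{jT}-P^\circ$ solve stable linear equations forced only by martingales in $\omega^j$. These are orthogonal for different $j$, so they give the two averages diffusion coefficients $O(\varepsilon^2/\sqrt N)$ and $O(\varepsilon/\sqrt N)$. The initial values obey the same bounds, by independence in (L3). By (A9), all terms containing $d\vartheta^j$, including covariations, are $O(\varepsilon^3)$ and $O(\varepsilon^2)$ respectively. Lemma 3(i) proves (A10).

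Writing $x=z+y$ and using Hölder's inequality with the fourth moments in (A7), we obtain

$$\langle\tilde b\vartheta^T\rangle=AQ+D\Sigma+O(\varepsilon^3),\qquad\langle\tilde bx^T\rangle=AP+A_eP^\circ+O(\varepsilon^2).$$

*Step 3: the fast variables.* Substitution in Step 1 gives

$$\begin{aligned}dQ&=(\mathcal AQ+D\Sigma)dt+N^{-1/2}\mathfrak B\,d\beta_1\Sigma^{1/2}+O(\varepsilon^3),\\ d\Delta&=[\mathcal A\Delta+A_eP^\circ]_{\rm s}dt+N^{-1/2}[\mathfrak B\,d\beta_2(P^\circ)^{1/2}]_{\rm s}+O(\varepsilon^2),\\ d\mu&=(\mathcal A\mu+De)dt+\Delta H^TdI+N^{-1/2}\mathfrak B\,d\beta_0+O(\varepsilon^2).\end{aligned}$$

By (A9), the leading expressions below solve the same equations, up to errors of the same orders. Applying Lemma 3(i) to each difference in turn yields

$$\begin{aligned}Q&=S\Sigma+N^{-1/2}\Xi\Sigma^{1/2}+O(\varepsilon^3),\\ \Delta&=\Pi_e+N^{-1/2}\Upsilon+O(\varepsilon^2),\\ \mu&=\psi e+N^{-1/2}\nu+O(\varepsilon^2).\end{aligned} \tag{A11}$$

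The term containing $\Xi$ is the spurious part of the gain.

*Step 4: the slow variables.* Put $U=(N\Sigma)^{-1/2}$, so that $U=O(1)$ and $dU=O(\varepsilon^2)$. By Itô's formula and (A11),

$$d\Sigma^{-1}=\big[(S+\Xi U)^T\Omega(S+\Xi U)-\rho\Sigma^{-1}/N\big]dt+O(\varepsilon)dt+O(1)d\omega.$$

Lemmas 3(iii) and 4 replace the bracket by $J+(\chi-\rho)\Sigma^{-1}/N$. The total error has oscillation $O(\varepsilon^{-1})$. The scalar propagator of $(\chi-\rho)/N$ is at most $Ce^{-c(t-s)/N}$ in both time ranges. Lemma 3(ii) therefore gives $\Sigma^{-1}-\Lambda=O(\varepsilon^{-1})$. Hence

$$\Sigma=\Lambda^{-1}+O(\varepsilon^3),\qquad\mathcal R:=Q-Q^\circ=O(\varepsilon^3),\qquad Q\prec\varepsilon^2.$$

The equation for $e$ becomes

$$de=(HQ^\circ)^TdI-Q^{\circ T}\Omega(\psi e+N^{-1/2}\nu)\,dt+O(\varepsilon^4)dt+O(\varepsilon^3)d\omega.$$

Lemma 4 and the first case of Lemma 3(iii), with $k=3$, turn this into (A8). The martingale in (A8) has oscillation $\prec\varepsilon$, so Lemma 3(ii) gives $e\prec\varepsilon$. By (A11), $\mu,\Delta\prec\varepsilon$ as well.

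*Step 5: individual particles.* Subtracting the equation of $z^j$ from that of $x^j$ gives
$$dy^j=(\mathcal Ay^j+D\vartheta^j+A_{\vartheta^j}z^j)\,dt$$
up to drift and diffusion coefficients $\prec\varepsilon$. By (A9) and Lemma 3(i),

$$y^j-S^j\vartheta^j\prec\varepsilon. \tag{A12}$$

The processes $\Xi$ and $z^j$ are correlated, so Lemma 4 does not apply to their product. Let $L_t$ be the bounded solution of $\dot L+\mathcal A^TL+L\mathcal A=-\Omega$. Itô's formula gives

$$\Xi^T\Omega z^jdt=-d(\Xi^TLz^j)+d\mathfrak m^j+N^{-1/2}\chi_t\Sigma^{-1/2}\vartheta^jdt. \tag{A13}$$

Here $\mathfrak m^j$ is a martingale with diffusion coefficient $\prec1$. The function $\chi_t=\operatorname{tr}(\mathfrak B^TL\mathfrak B)$ tends exponentially to $\operatorname{tr}(\Omega P_\infty)=\chi$.

The pair $(z^j,S^j-S)$ also solves a stable linear system with deterministic coefficients, driven by $\omega^j$. The same computation for this pair expresses $\Xi^T\Omega(S^j-S)\,dt$ as a boundary term $\prec1$, a martingale with coefficient $\prec1$, and a drift $O'(N^{-1/2})$. Thus $\Xi^T\Omega(S^j-S)$ satisfies (A5) with $O'$.

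Now substitute $x^j=z^j+y^j$ and $Q=Q^\circ+\mathcal R$ in the equation for $\vartheta^j$. Up to processes with oscillation $\prec\varepsilon$, its terms reduce as follows.

- The noise term vanishes, since $Q\prec\varepsilon^2$.
- $Q^T\Omega y^jdt$ becomes $Q^{\circ T}\Omega S^j\vartheta^jdt$ by (A12). It then becomes $\Lambda^{-1}J\vartheta^jdt$ by the second case of Lemma 3(iii), whose error is $O'(\varepsilon^{3/2})$.
- $\Lambda^{-1}S^T\Omega z^jdt$ vanishes by Lemma 4 and the first case of Lemma 3(iii), with $k=2$.
- $N^{-1/2}\Lambda^{-1/2}\Xi^T\Omega z^jdt$ becomes $N^{-1}\chi\vartheta^jdt$ by (A13).

Only $\mathcal R^T\Omega z^jdt$ remains. By (A6) and Lemma 3(ii),

$$\vartheta^j-\hat\vartheta^j\prec\varepsilon,\qquad\text{where}\quad\hat\vartheta_t^j=-\int_0^t\Phi_1(t,s)\mathcal R_s^T\Omega z_s^j\,ds=O(\varepsilon). \tag{A14}$$

With (A12), this improves the maximum bound in (A7), because $C\eta<\sqrt\eta$ for small $\eta$.

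To improve the fourth moments, we show that $\mathcal R$ cannot correlate with many of the $z^j$ at once. On a window, the map $\varphi\mapsto(\int\varphi^Tz^jds)_{j\le N}$ has independent Gaussian rows. Their covariance operator $\mathcal C$ satisfies $\|\mathcal C\|\le C$ and $\operatorname{tr}\mathcal C\le CN$. Chevet's inequality [23] bounds the expected operator norm of this map by $C(\sqrt{N\|\mathcal C\|}+\sqrt{\operatorname{tr}\mathcal C})$. By Gaussian concentration, outside an event of probability $e^{-cN}$,

$$\Big\langle\Big|\int\varphi^Tz\,ds\Big|^2\Big\rangle\le C\int|\varphi|^2ds\qquad\text{simultaneously for all }\varphi.$$

Apply this to (A14) on each window, and sum using Lemma 3(ii). We obtain $\langle|\hat\vartheta|^2\rangle^{1/2}=O(N^{-a/2}\varepsilon)$. Together with the maximum bound, this gives $\langle|\hat\vartheta|^4\rangle=O(N^{-a}\varepsilon^4)$. By (A12) and (A14), $\langle|\vartheta|^4\rangle$ and $\langle|y|^4\rangle$ are $\prec\varepsilon^4$.

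Every inequality in (A7) is therefore still strict at $\mathsf t$, outside an event of probability $N^{-d}$. By continuity, $\mathsf t$ is not reached. □

***Proof of Theorem 2:***

Since $\Lambda_{N\tau}/N\to w(\tau)J$, the statement about $\Sigma$ follows from Lemma 5.

Solve (A8) by variation of constants and multiply by $\sqrt N$. By (A4), the initial term is $\prec(t_0/N)^{\varkappa-1/2}$. By Lemma 3(ii), the contribution of $F$ is $O(N^{-a/2})$. Both tend to zero in probability, leaving

$$\sqrt N\int_0^{N\tau}\Phi(N\tau,t)(HQ_t^\circ)^TdI_t.$$

As $\mathbb E|Q^\circ|^2\le C\varepsilon^4$, the part $t\le N\tau_0$ has second moment at most $C(\tau_0+t_0/N)^{2\varkappa-1}$. For $t=Ns$ with $\tau_0\le s\le\tau$, we have the uniform limits $\Phi(N\tau,Ns)\to e^{-M\ell(s,\tau)}$ and $N\Lambda_{Ns}^{-1}\to J^{-1}/w(s)$. By Lemma 4, the quadratic variation of this part converges in probability to

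$$\int_{\tau_0}^\tau e^{-M\ell(s,\tau)}J^{-1}e^{-M^T\ell(s,\tau)}\Big(\frac1{w(s)^2}+\frac\chi{w(s)}\Big)ds. \tag{A15}$$

A continuous martingale whose quadratic variation converges in probability to a deterministic matrix is asymptotically centred Gaussian with that covariance. Letting $\tau_0\to0$ gives the Gaussian limit.

Since $w(s)\sim s$ at zero, $\ell(s,\tau)$ ranges over $(0,\infty)$. Changing variables to $\ell$ shows that the term $\chi/w$ contributes exactly $\chi V_0$. This proves (5.3).

If $\rho=0$, put $u(s)=(1-e^{-\chi s})/\chi$. Then $\ell(s,\tau)=\log(u(\tau)/u(s))$ and $(w^{-2}+\chi w^{-1})\,ds=u^{-2}du$. The integral (A15), with $\tau_0=0$, equals
$$\frac1{u(\tau)}\int_0^\infty e^{r}e^{-Mr}J^{-1}e^{-M^Tr}dr=\frac{V_1}{u(\tau)},$$
which is (5.4). □

***Proof of Theorem 3:***

Put $t_1=N(\log N)^2$ and $\alpha=\rho-\chi$. After $t_1$, $\Lambda$ equals $NJ/\alpha$ up to an error smaller than every power of $1/N$. Before $t_1$, Lemma 5 gives $\int_0^{t_1}|e|\,ds\prec\sqrt N$.

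Integrate (A8) from $t_1$ to $t$ and multiply by $N/\sqrt t$. The boundary values of $e$ are $\prec N^{-1/2}$. There are at most $Ct/N$ windows, on each of which $F$ oscillates by $O(1/N)$. Hence

$$\alpha M\sqrt t\,(\tilde\theta_t-\theta_*)=\frac1{\sqrt t}\int_{t_1}^t\big(\alpha J^{-1}S^T+\sqrt\alpha\,J^{-1/2}\Xi^T\big)H^TdI+O\big(\sqrt{N/t}+\sqrt t/N\big).$$

For $\eta$ small relative to $\delta$, the remainder tends to zero in probability. By Lemma 4, the quadratic variation of the martingale tends to $(\alpha^2+\alpha\chi)J^{-1}=\alpha\rho J^{-1}$. The limit is therefore centred Gaussian with covariance

$$\frac\rho\alpha M^{-1}J^{-1}M^{-T}=\frac\rho{\rho-\chi}\,\Gamma^{-1}J\,\Gamma^{-T}.$$

□
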